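# Conditional central limit theorems for the logistic lasso: nearly linear model sizes and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the score and the refitted maximum likelihood estimator conditionally on the model selected by the logistic lasso. Duchemin and De Castro stated conditional central limit theorems for these statistics, for models of fixed size and under hypotheses on unknown conditional moments. We show that those statements need correction, and we prove limit theorems that reach models of nearly linear size.

For deterministic, nearly orthogonal designs, the joint conditional law is close to a product of truncated Gaussians. The model size $s$ may range from a constant to $N/\mathrm{polylog}(dN)$, where $N$ is the sample size and $d$ the number of predictors. This yields a conditional central limit theorem with an explicit variance.

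For Gaussian designs under the global null, we locate the exact point where conditional normality ends. If $s\to\infty$, $d/s\to\infty$, $s\log(d/s)=o(N)$ and $4s\log^2(d/s)/N\to\beta^2$, then delocalized projections are conditionally Gaussian if and only if $\beta\le1$.

## 1 Introduction

When the lasso chooses a model, tests computed from the same responses lose their usual calibration. Post-selection inference restores it by conditioning on the chosen model. For Gaussian responses the conditional law is explicit. For sparse logistic regression (SLR), it is supported on a subset of the hypercube that is defined by nonlinear constraints and may have exponentially small probability.

The SIGLE procedure of Duchemin and De Castro [12] estimates this law by simulation, and its main theoretical support is a pair of conditional central limit theorems (CLTs). This paper identifies the conditional law of the SIGLE statistics and determines how large the model can be before Gaussian behaviour is lost.

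### 1.1 Post-selection inference for SLR

Let $\mathbf X\in\mathbb R^{N\times d}$ have rows $\mathbf x_i$. Put $\xi(t)=\log(1+e^t)$ and $\sigma=\xi'$. The vector $Y$ has independent entries $y_i\sim\mathrm{Ber}(\pi_i^*)$, where $\pi^*=\sigma(\mathbf X\vartheta^*)$. The logistic lasso is

$$\hat\vartheta^\lambda\in\arg\min_{\vartheta\in\mathbb R^d}\ \sum_{i=1}^N\{\xi(\langle\mathbf x_i,\vartheta\rangle)-y_i\langle\mathbf x_i,\vartheta\rangle\}+\lambda\|\vartheta\|_1 .$$

The vector $\widehat S=\lambda^{-1}\mathbf X^\top(Y-\sigma(\mathbf X\hat\vartheta^\lambda))$ is the same for all minimizers [12, Proposition 1]. As in [12], the selected model is $\widehat M=\{j:|\widehat S_j|=1\}$ and the selection event is $E_M=\{\widehat M=M\}$.

We write $\overline{\mathbb P}$ and $\overline{\mathbb E}$ for probability and expectation given $\mathbf X$ and $E_M$. Unless $M$ is specified, they are evaluated at $M=\widehat M$. We never condition on the signs.

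### 1.2 The SIGLE statistics

For $y\in[0,1]^N$, let $\theta_M(y)$ solve $\mathbf X_M^\top\sigma(\mathbf X_M\theta)=\mathbf X_M^\top y$. Set

$$\overline\pi=\overline{\mathbb E}Y,\qquad\widehat\theta=\theta_M(Y),\qquad\overline\theta=\theta_M(\overline\pi),$$

$$\overline G_N=\mathbf X_M^\top\mathrm{Diag}(\overline\pi_i(1-\overline\pi_i))\mathbf X_M,\qquad H_N(\theta)=\mathbf X_M^\top\mathrm{Diag}(\sigma'(\mathbf X_M\theta))\mathbf X_M .$$

The statistics for the saturated and the selected model are

$$T^{\rm sat}=\overline G_N^{-1/2}\mathbf X_M^\top(Y-\overline\pi),\qquad T^{\rm sel}=\overline G_N^{-1/2}H_N(\overline\theta)(\widehat\theta-\overline\theta).$$

We set a statistic to zero when it is undefined. The letter $T$ denotes either one.

Theorems 2 and 3 of [12] assert that $u^\top T\to\mathcal N(0,1)$ under $\overline{\mathbb P}$ for every unit vector $u$. They assume that $|M|$ is fixed, that $\mathbf X_M$ has bounded entries, that the eigenvalues of $\mathbf X_M^\top\mathbf X_M$ are of order $N$, and that:

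1. $\sum_i|1-2\overline\pi_i|\,\big\|\overline{\mathrm{Cov}}\big(\sum_{a<i}y_a\mathbf x_{a,M}\big)\big\|_F^{1/2}=o(N)$;
2. the numbers $\overline\pi_i(1-\overline\pi_i)$ are bounded away from zero;
3. for $T^{\rm sel}$, the model $M$ is correct, the numbers $\sigma'(\langle\mathbf x_{i,M},\overline\theta\rangle)$ are bounded away from zero, and $\overline{\mathbb E}\|T^{\rm sat}\|^2$ is bounded.

These conditions are checked in [12] only without conditioning, and for $\vartheta^*=o(N^{-1/2})$. They do not suffice.

**Proposition 1.** *Take $d=1$, $\mathbf X=\mathbf 1_N$, $\vartheta^*=0$, $M=\{1\}$ and $\lambda=\lceil\sqrt N\rceil/2+1/4$. The conditions above hold for large $N$, but $\overline{\mathbb P}(|T|\ge1)\to1$.*

An extension of these theorems must therefore also change the limit.

### 1.3 Related works

- **Gaussian responses.** Lee et al. [14] derive exact truncated Gaussian pivots. Ota [16] describes the selection region in proportional dimensions for finitely many targets, holding the orthogonal component of the response fixed.
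- **Linear models with non-Gaussian errors.** Scalar pivots are justified by Tian and Taylor [24] for affine selection rules, and by Tibshirani et al. [25] in fixed dimension.
- **Generalized linear models.** Taylor and Tibshirani [23] give a heuristic polyhedral method. Shen, Gregory and Huang [21] prove an unconditional limit theorem for a linearized model. Choudhury and Das [8] obtain bootstrap approximations under selection consistency, with $o(N^{1/3})$ active variables.
- **Rare selection events.** The local asymptotics of Rasines and Young [20] require a selection probability bounded away from zero. Panigrahi [17] treats rare events through carving, and Perry, Panigrahi and Witten [19] also randomize the selection.

I know of no earlier description of the joint conditional law for the unrandomized logistic lasso at nearly linear model size, and of no earlier threshold for its conditional CLT.

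### 1.4 Contributions and organization of the paper

1. We couple both SIGLE statistics with independent truncated Gaussians (Theorem 1). There is no hypothesis on conditional moments or on $\mathbb P(E_M)$, and no beta-min condition. The model may contain false positives and miss true variables.
2. We deduce the correct limit in every direction for small models, and a conditional CLT in most directions up to nearly linear size (Corollary 1).
3. For Gaussian designs under the global null, we prove that the conditional CLT has a sharp threshold at $4s\log^2(d/s)=N$, and that it holds at the threshold itself (Theorem 2).

**Outline.** Section 2 states and discusses the results. All proofs are in the Appendix.

**Notations.** We use $\|\cdot\|$ for Euclidean and operator norms. For a matrix $A$, the submatrix $A_J$ keeps the columns in $J$, and $A_{IJ}$ also restricts the rows to $I$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\overline\Phi=1-\Phi$. The letter $G$ denotes a standard Gaussian variable or vector. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $N$.

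## 2 Conditional Central Limit Theorems for SLR

### 2.1 Preliminaries

All parameters may depend on $N$. Put $v_i=\pi_i^*(1-\pi_i^*)$ and $V=\sum_iv_i$, and normalize the problem by

$$A=\mathbf X/\sqrt V,\qquad\Sigma=A^\top\mathrm{Diag}(v)A,\qquad\mu=\sqrt V\vartheta^*,\qquad\tau=\lambda/\sqrt V .$$

Define

$$p_j=\mathbb P(|\mu_j+G|\ge\tau),\qquad s=\sum_{j=1}^dp_j .$$

The number $s$ is the nominal model size. Under either theorem below, $|\widehat M|/s\to1$ in probability when $s\to\infty$. Let $\mathrm{TN}_j$ be the law of $\mu_j+G$ given $|\mu_j+G|\ge\tau$.

We say that the design has **property $\mathcal R(m,n,\delta)$** if

$$\|\Sigma_{JJ}-\mathrm{Id}\|\le\delta\quad\text{and}\quad\|A_{IJ}\|\le\delta\qquad\text{whenever }|J|\le2m,\ |I|\le n .$$

The first inequality is a restricted isometry property for the Fisher information. The second prevents a sparse combination of columns from concentrating on a few observations.

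**Remark.** Suppose that $\mathbf X$ has i.i.d. entries from a fixed centred sub-Gaussian law of variance one. Let $m\to\infty$ and

$$\Delta^2:=\{m\log(e+d/m)+n\log(e+N/n)\}/N\to0 .$$

The standard singular value bounds [26, Theorems 4.4.5 and 4.6.1] and a union bound give, w.h.p.,

$$\|N^{-1}\mathbf X_J^\top\mathbf X_J-\mathrm{Id}\|+N^{-1/2}\|\mathbf X_{IJ}\|\le C\Delta\qquad(|J|\le2m,\ |I|\le n).\tag{1}$$

### 2.2 A conditional CLT for deterministic designs

**Theorem 1.** *Fix $c_0>0$, and let $\ell\to\infty$ satisfy $\ell\ge\tau^2+\log d$. Assume that*

1. *$\min_iv_i$, $\tau$ and $s$ are at least $c_0$, and $\vartheta^*$ has at most $s\ell$ nonzero entries;*
2. *the design has property $\mathcal R(m,m,\ell^{-50})$ with $m=\lceil s\ell^{10}\rceil$.*

*Then $\widehat\theta$ and $\overline\theta$ exist w.h.p. On an extension of the probability space there is a vector $Z$ whose law given $\widehat M=M$ is exactly $\bigotimes_{j\in M}\mathrm{TN}_j$ and such that, with $Z^\circ=Z-\mathbb E[Z\mid\widehat M]$,*

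$$\|\sqrt V\,\widehat\theta-Z\|+\|T^{\rm sat}-Z^\circ\|+\|T^{\rm sel}-Z^\circ\|=O_{\mathbb P}(\sqrt s/\ell).$$

**Corollary 1.** *Keep the assumptions of Theorem 1.*

*(a) If $s=o(\ell^2)$, in particular if $s$ is bounded, then $\sup_{\|u\|=1}|u^\top T-u^\top Z^\circ|\to0$ in probability.*

*(b) Suppose that $s/\tau^{12}\to\infty$. Given $Y$, draw $u$ uniformly from the unit sphere of $\mathbb R^{\widehat M}$, and hold it fixed under $\overline{\mathbb P}$. With $\gamma_M^2=|M|^{-1}\sum_{j\in M}\mathrm{Var}(\mathrm{TN}_j)$,*

$$\sup_{x\in\mathbb R}\big|\overline{\mathbb P}(u^\top T\le\gamma_{\widehat M}\,x)-\Phi(x)\big|\to0\quad\text{in probability.}$$

For the random designs of the Remark, take $\ell\ge\tau^2+\log(dN)$. If $\|\vartheta^*\|\le\ell^{-26}$, then $\max_i|v_i-1/4|\le C\ell^{-51}$ w.h.p. By (1), assumption 2 then holds w.h.p. whenever $s\le N\ell^{-112}$. Thus, when $d$ is polynomial in $N$ and $\tau^2=O(\log N)$, the model size can be $N/\mathrm{polylog}\,N$ and the signal norm can be $1/\mathrm{polylog}\,N$. The exponents have not been optimized.

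The proof has three parts. We first compare the lasso with soft thresholding, as in the first-order expansions of [4, 13]. We then bound the probability of each discretized lasso solution by $e^{o(s)}$ times its probability in a Gaussian sequence model. This uses a Lindeberg-type interpolation in which only nearly sparse gradients occur, an idea related to nonlinear large deviations [7]. Finally, the chain rule for relative entropy carries the bound through the conditioning, and Marton's inequality [15] turns it into a coupling. The use of entropy for conditional limit theorems goes back to Csiszár [9].

### 2.3 A sharp threshold for Gaussian designs

Let $\vartheta^*=0$, and let $\mathbf X$ have i.i.d. $\mathcal N(0,1)$ entries. Then $\tau=2\lambda/\sqrt N$ and $s=2d\,\overline\Phi(\tau)$. Recall that $\overline{\mathbb P}$ holds the entire design fixed.

**Theorem 2.** *Assume that $s\to\infty$, $d/s\to\infty$, $s\log(d/s)=o(N)$ and*

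$$\frac{4s\log^2(d/s)}{N}\to\beta^2,\qquad\beta\in[0,\infty].$$

*For each nonempty $M$, fix a deterministic unit vector $u_M\in\mathbb R^M$. Put $u=u_{\widehat M}$ and $U=u^\top T/\tau$.*

*(i) Suppose that $\beta\le1$. Let $\epsilon$ be a vector of independent uniform signs. For every bounded Lipschitz function $g$,*

$$\overline{\mathbb E}g(U)-\mathbb E_\epsilon\,g(u^\top\epsilon)\to0\quad\text{in probability.}$$

*In particular, if $\|u\|_\infty\to0$ in probability, then $\sup_x|\overline{\mathbb P}(U\le x)-\Phi(x)|\to0$ in probability.*

*(ii) Suppose that $\beta>1$ and $\|u\|_\infty\to0$ in probability. There are no functions $a_N$ and $b_N>0$ of $(\mathbf X,\widehat M)$ for which*

$$\sup_x|\overline{\mathbb P}(U\le a_N+b_Nx)-\Phi(x)|\to0\quad\text{in probability.}$$

The mechanism is as follows. Every selected column is correlated with $Y$, so $\mathbf X_{\widehat M}^\top\mathbf X_{\widehat M}$ contains a spike of size $s\tau^2$ along the vector of signs. The noise in this matrix has scale $\sqrt{Ns}$, and the ratio of the two tends to $\beta$. Above the spectral transition at $\beta=1$ [3, 5], the design and the model together reveal part of the sign vector, up to a global flip.

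The proof studies the overlap between two independent draws from $\overline{\mathbb P}$. The link between small overlap and Gaussian projections is due to Sudakov [22] and Diaconis and Freedman [11]; Wee and Tatikonda [27] prove a converse. For (i), we combine the planting argument of [1] with a second moment computation like those for spiked matrices [18].

### 2.4 Discussion

**The limit stated in [12].** Corollary 1(a) recovers the limit $\mathcal N(0,1)$ when $\min_{j\in\widehat M}|\mu_j|-\tau\to+\infty$, because the truncation then disappears. False positives behave differently. Suppose that $\vartheta^*=0$, that $s$ is bounded and that $\tau\to\infty$. Then $\mathbb P(Z_j^2-\tau^2>x)\to e^{-x/2}$, so Theorem 1 shows that $\|T\|^2-|M|\tau^2$ is conditionally asymptotically $\chi^2_{2|M|}$. A $\chi^2_{|M|}$ calibration of $\|T\|^2$ is therefore invalid there.

**Scope.** The results concern the model that is actually selected. They also apply to any deterministic sequence of models whose probabilities stay bounded away from zero, but not to every sequence.

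Near-orthogonality is a stronger design condition than the one in [12]. Some quantitative condition is needed: the designs of Theorem 2(ii) satisfy $\mathcal R(\lceil10s\rceil,\lceil10s\tau^2\rceil,\delta)$ with $\delta\to0$, and yet the CLT fails. The exact threshold is proved only for Gaussian designs under the global null, and I do not identify the limit law above it.

---

**Guidelines for the Appendix.**

- **Section A** linearizes the lasso and the refit, and proves a Gaussian comparison on the exponential scale.
- **Section B** proves the results of the main text in their order of appearance.

## A Auxiliary lemmas

Throughout the Appendix, put

$$\zeta=A^\top(Y-\pi^*),\qquad z=\mu+\zeta,$$

and let $\eta$ be coordinatewise soft thresholding at $\tau$.

In this section we assume $\min_iv_i\ge c_0$ and $\mathcal R(m,n,\delta)$, with $\delta$ below a small constant depending on $c_0$. Then $\|A_J\|\le C$ for $|J|\le2m$. If $h$ is $m$-sparse, $x=Ah$, and $I$ indexes the $n$ largest values of $|x_i|$, then

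$$\|x\|\le C\|h\|,\qquad\|x_I\|\le\delta\|h\|,\qquad\max_{i\notin I}|x_i|\le\delta\|h\|/\sqrt n.\tag{2}$$

### A.1 Linearization

Define $\mathcal E(h)=h-A^\top\{\sigma(A\mu+Ah)-\pi^*\}$.

**Lemma 1.** *There is a constant $C_1=C_1(c_0)$ such that the following hold.*

*(a) If $h$ is $m$-sparse, $\|h\|\le\sqrt n$ and $|J|\le m$, then $\|\mathcal E(h)_J\|\le C_1\delta\|h\|$.*

*(b) If $\omega\in[0,1]^N$ and $|J|\le m$, then $\|A_J^\top\mathrm{Diag}(\omega)A_J-\mathrm{Id}\|\le C_1(\delta+\|\omega-v\|/\sqrt n)$.*

*(c) Let $|M\cup\operatorname{supp}\mu|\le m$, $y\in[0,1]^N$, $x=A_M^\top(y-\pi^*)$ and $r=2(\|x\|+\|\mu_{-M}\|)\le\sqrt n$. Then $\theta_M(y)$ exists. Extending it by zero, the vector $h=\sqrt V\theta_M(y)-\mu$ satisfies $\|h\|\le r$ and $\|h_M-x\|\le C_1\delta r$.*

*Proof.* (a) Put $x=Ah$. Taylor's formula gives $\mathcal E(h)=(\mathrm{Id}-\Sigma)h-A^\top q$ with $|q_i|\le\min(|x_i|,x_i^2)$. By (2), $\|q\|\le\delta\|h\|+\delta\|x\|\le C\delta\|h\|$. The restriction of $(\mathrm{Id}-\Sigma)h$ to $J$ has norm at most $\delta\|h\|$.

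(b) Let $h$ be a unit vector supported in $J$ and $x=Ah$. By (2), $|\sum_i(\omega_i-v_i)x_i^2|\le\delta^2+C\delta\|\omega-v\|/\sqrt n$.

(c) Consider the ball of radius $r$ in $\mathbb R^{M\cup\operatorname{supp}\mu}$. Since $C_1\delta\le1/2$, the map $h\mapsto(x+\mathcal E(h)_M,\,-\mu_{-M})$ sends this ball into itself. Brouwer's theorem gives a fixed point. The fixed point equation reads $A_M^\top\{y-\sigma(A\mu+Ah)\}=0$, with $\mu+h$ supported in $M$. The solution is unique because $\mathbf X_M$ has full column rank. ∎

**Lemma 2.** *Let $0<t<\tau$, and put*

$$J_0=\operatorname{supp}\mu\cup\{j:|z_j|>\tau-t\},\qquad\varrho=\|\eta(z)-\mu\|,\qquad r_0=(2C_1\delta\varrho/t)^2 .$$

*Suppose that $2\varrho\le\sqrt n$ and $|J_0|+r_0<m$. Then there is a lasso solution for which $b=\sqrt V\hat\vartheta^\lambda$ and $w=b+\tau\widehat S$ satisfy*

$$\widehat M=\{j:|w_j|\ge\tau\},\quad|\widehat M\setminus J_0|\le r_0,\quad\|b-\mu\|\le2\varrho,\quad\max_{|J|\le m}\|(w-z)_J\|\le2C_1\delta\varrho .$$

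*Proof.* Call $J$ admissible if $J\supseteq J_0$ and $|J|\le m$. Since $\eta$ is 1-Lipschitz, Lemma 1(a) shows that $h\mapsto(\eta(z+\mathcal E(h))-\mu)_J$ preserves the ball of radius $2\varrho$ in $\mathbb R^J$. Take a fixed point $h$, and set $b=\mu+h$ and

$$w=z+\mathcal E(h)=b+A^\top(Y-\sigma(Ab)).$$

The equation $b_J=\eta(w_J)$ is the optimality condition for the lasso restricted to $J$. The bounds on $b-\mu$ and $w-z$ hold by construction and by Lemma 1(a).

An index $j\notin J_0$ with $|w_j|\ge\tau$ has $|\mathcal E(h)_j|\ge t$. Hence any set of at most $m$ such indices has at most $r_0$ elements. As $r_0<m$, there are at most $r_0$ such indices in all. In particular, $|J_0\cup\operatorname{supp}b|<m$.

Now choose an admissible $J$ with the smallest restricted optimal value. For every $j$, the set $J_0\cup\operatorname{supp}b\cup\{j\}$ is admissible, so $b$ is optimal on this set too. Thus $b$ satisfies the optimality condition in every coordinate and solves the full problem. Finally, $|w_j|=|b_j|+\tau|\widehat S_j|$ identifies $\widehat M$. ∎

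### A.2 Gaussian comparison on the exponential scale

**Lemma 3.** *Assume that $n=m$, $L\ge1$ and $L\delta\le1/3$. Let $F(x)=\sum_jg_j(x_j)$, where the $g_j$ are positive $\mathcal C^3$ functions with $|g_j^{(r)}|\le2L^r\min(1,g_j)$ for $r=1,2,3$. Then*

$$\left|\log\frac{\mathbb Ee^{-F(z)}+e^{-m}}{\mathbb Ee^{-F(\mu+G)}+e^{-m}}\right|\le CL^3\delta m .$$

*Proof.* Let $a_i$ be the $i$-th row of $A$, and let $\partial_i$ denote differentiation in the direction $a_i$. Define the following functions of $x$:

$$f=e^{-F},\qquad\Lambda=1+F/m,\qquad q_i=L^2\sum_ja_{ij}^2\min(1,g_j),\qquad\alpha_i=|\partial_iF|+q_i .$$

**Step 1: pointwise bounds.** The vectors $(\min(1,g_j))_j/\Lambda$ and $\nabla F/(2L\Lambda)$ lie in $\{\|\cdot\|_\infty\le1,\ \|\cdot\|_1\le m\}$. This set is the convex hull of the $m$-sparse vectors with entries in $\{0,\pm1\}$. Property $\mathcal R$ and convexity therefore give, for $|I|\le m$,

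$$q_i\le L^2\delta^2\Lambda,\quad\sum_iq_i\le CL^2m\Lambda,\quad\|\alpha\|\le CL\sqrt m\,\Lambda,\quad\|\alpha_I\|\le CL\delta\sqrt m\,\Lambda .$$

Since $\nabla^2f=f(\nabla F\nabla F^\top-\mathrm{Diag}(g_j''))$, the same argument gives

$$|\operatorname{tr}((\Sigma-\mathrm{Id})\nabla^2f)|\le CL^2\delta m\Lambda^2f.\tag{3}$$

Put $\rho_i=\min(\alpha_i^2+q_i,\ \alpha_i^3+\alpha_iq_i+L\delta q_i)$. For the $m$ indices with the largest $\alpha_i$, use the first expression. All other indices have $\alpha_i\le CL\delta\Lambda$, and for them use the second. This yields

$$\sum_i\rho_i\le CL^3\delta m\Lambda^3.\tag{4}$$

**Step 2: interpolation.** Let $x_t=\mu+\sqrt t\,\zeta+\sqrt{1-t}\,G$, with $G$ independent of $Y$, and let $\mathcal Z(t)=\mathbb Ef(x_t)$. For any function $k$,

$$\mathbb E[(y_i-\pi_i^*)k(y_i)]=v_i(k(1)-k(0)).$$

Together with Gaussian integration by parts, this gives, for $0<t<1$,

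$$2\mathcal Z'(t)=\mathbb E\operatorname{tr}((\Sigma-\mathrm{Id})\nabla^2f(x_t))+\sum_iv_i\,\mathbb E\big[\langle\partial_i^2f\rangle_i-\partial_i^2f(x_t)\big].\tag{5}$$

Here $\langle\cdot\rangle_i$ is the average over the segment joining the two values $x^0,x^1$ of $x_t$ obtained by setting $y_i=0,1$.

**Step 3: one segment.** Since $|(\log g_j)'|\le2L$ and $|a_{ij}|\le\delta$, each $g_j$ varies by a factor at most $e^{2L\delta}\le2$ on the segment. Let $x$ be the endpoint at which $F$ is smaller. On the whole segment,

$$|\partial_iF|\le4\alpha_i(x),\qquad|\partial_i^2F|\le4q_i(x),\qquad|\partial_i^3F|\le4L\delta q_i(x).$$

Comparing $F$ with its chord also gives $F\ge F(x)-q_i(x)/2\ge F(x)-\Lambda(x)/2$.

The oscillation of $\partial_i^2f$ on the segment is at most $\min(2\sup|\partial_i^2f|,\ \sup|\partial_i^3f|)$. It is therefore at most $C\Psi_i(x)$, where $\Psi_i=fe^{\Lambda/2}\rho_i$. Because $v_i\le\min(\pi_i^*,1-\pi_i^*)$,

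$$v_i\{\Psi_i(x^0)+\Psi_i(x^1)\}\le\mathbb E_{y_i}\Psi_i(x_t).$$

Combining this with (3)–(5), we obtain

$$|\mathcal Z'(t)|\le CL^3\delta m\,\mathbb E\big[(\Lambda^3e^{\Lambda/2}f)(x_t)\big]\le CL^3\delta m\,(\mathcal Z(t)+e^{-m}).$$

The last inequality follows by separating $F\le m$ from $F>m$. Integrating the derivative of $\log(\mathcal Z+e^{-m})$ proves the lemma. ∎

## B Proofs

### B.1 Proof of Proposition 1

Put $D=\sum_i(y_i-1/2)$. Then $E_M=\{|D|\ge\lambda\}$. Equality cannot occur, so the problem is non-degenerate in the sense of [12]. The symmetry $Y\mapsto\mathbf 1-Y$ gives $\overline\pi_i=1/2$ and $\overline\theta=0$. Hence the sum in condition 1 vanishes, and all the variances in conditions 2 and 3 equal $1/4$.

We have $T^{\rm sat}=2D/\sqrt N$ and $\mathbb P(E_M)\to2\overline\Phi(1)$. Thus $\overline{\mathbb E}|T^{\rm sat}|^2\le1/\mathbb P(E_M)$ is bounded. On $E_M$, however, $|T^{\rm sat}|\ge1$. Unless all responses coincide, we also have

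$$|T^{\rm sel}|=\tfrac12\sqrt N\,|\sigma^{-1}(1/2+D/N)|\ge|T^{\rm sat}|.\qquad∎$$

The error in [12] is a bound on $\mathbb E|B-B'|^2$, for independent copies $B$ and $B'$, in terms of $\mathrm{Var}|B|$ rather than $\mathrm{Var}\,B$. It produces the factor $|1-2\overline\pi_i|$.

### B.2 Proof of Theorem 1

Put $\delta=\ell^{-50}$ and take $N$ large. We use repeatedly that $s\ge c_0$, $d\le e^\ell$ and $p_j\ge2\overline\Phi(\tau)\ge ce^{-\ell}$.

**Step 1: localization.** Take $t=\ell^{-1/2}$ in Lemma 2. Hoeffding's inequality gives $\|\zeta\|_\infty\le C\sqrt\ell$ with probability at least $1-e^{-\ell}$. The variance of $\zeta_j$ is at most $1+\delta$, and its summands are bounded by $\delta$. Bernstein's inequality and Mills' ratio therefore give

$$\mathbb P(|\zeta_j|>\tau-t)\le Ce^{-\tau^2/2}\le C\tau p_j .$$

Hence $\mathbb E|J_0\setminus\operatorname{supp}\mu|\le Cs\sqrt\ell$. By Markov's inequality, $|J_0|\le2s\ell$ w.h.p., and

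$$\Omega=\{\|\zeta\|_\infty\le C\sqrt\ell,\ |J_0|\le s\ell^8\}\quad\text{satisfies}\quad\mathbb P(\Omega^c)\le C\ell^{-7}.$$

On $\Omega$ we have $\varrho^2\le C\ell|J_0|\le m/4$ and $r_0\le s$. Lemma 2 applies and gives

$$|J_0\cup\widehat M|\le|J_0|+s,\qquad\|\mu_{-\widehat M}\|\le2\varrho,\qquad\max_{|J|\le m}\|(w-z)_J\|\le C\delta\sqrt m.\tag{6}$$

Let $\mathcal M$ be the family of models satisfying

$$|M|\le3s\ell,\qquad\|\mu_{-M}\|^2\le Cs\ell^2,\qquad\mathbb P(E_M)\ge e^{-7s\ell^2}.$$

There are at most $e^{6s\ell^2}$ sets of size at most $3s\ell$. With (6), this shows that $\widehat M\in\mathcal M$ w.h.p.

**Step 2: smoothed cells.** Set $\nu=\ell^{-2}$, $\kappa=\ell^{-9}$ and $L=2\ell^{10}$. Partition $\mathbb R$ into the central cell $(-\tau,\tau)$ and the outer cells $\pm[\tau+r\nu,\tau+(r+1)\nu)$, $r=0,1,\dots$ Write $[x]$ for the vector of cells containing the coordinates of $x$. On $\Omega$, the model $\widehat M$ is the set of outer coordinates of $[w]$.

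For a cell $I$ with endpoints $a<b$, define

$$g_I(x)=\xi(L(x-b-\kappa))+\xi(L(a-\kappa-x)).$$

This function satisfies the hypotheses of Lemma 3, since $|\xi''|,|\xi'''|\le\xi'\le\min(1,\xi)$. It is $L$-Lipschitz and at most $2e^{-2\ell}$ on $I$, and $g_I(x)\ge L(\operatorname{dist}(x,I)-\kappa)$. Summing a geometric series gives

$$\sum_I|e^{-g_I(x)}-\mathbf 1_I(x)|\le\mathbf 1_{\mathcal B}(x)+Ce^{-2\ell},$$

where $\mathcal B$ is the $2\kappa$-neighbourhood of the set of endpoints.

For an endpoint within $3\sqrt\ell$ of $\mu_j$, compare its neighbourhood with an adjacent outer cell. The density of $\mu_j+G$ varies by a bounded factor on their union. The neighbourhoods of all other endpoints have total mass at most $2e^{-2\ell}$. Thus

$$\mathbb P(\mu_j+G\in\mathcal B)\le C(\kappa/\nu)p_j+2e^{-2\ell}\le C\ell^{-7}p_j .$$

Let $Q_j$ be the law of $[\mu_j+G]$. Put $\widetilde Q_j(I)=\mathbb Ee^{-g_I(\mu_j+G)}$, and let $\widehat Q_j$ be $\widetilde Q_j$ normalized to have mass one. Write $\widetilde Q$ and $\widehat Q$ for the products over $j$. We have proved that $\|\widetilde Q_j-Q_j\|_1\le C\ell^{-7}p_j$, and so

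$$\|\widehat Q_j-Q_j\|_1\le C\ell^{-7}p_j,\qquad\widetilde Q\le e^{Cs\ell^{-7}}\widehat Q.\tag{7}$$

**Step 3: domination by a product measure.** For a vector of cells $\mathbf c$, put $F_{\mathbf c}(x)=\sum_jg_{\mathbf c_j}(x_j)$. On $\Omega\cap\{[w]=\mathbf c\}$ we have $z_j\in\mathbf c_j$ for all $j\notin J_0\cup\widehat M$. By (6) and the Cauchy–Schwarz inequality,

$$F_{\mathbf c}(z)\le2de^{-2\ell}+CL\delta m\le Cs\ell^{-7}.$$

Since also $L^3\delta m\le Cs\ell^{-7}$, Markov's inequality and Lemma 3 give

$$\mathbb P(\Omega,\ [w]=\mathbf c)\le e^{Cs\ell^{-7}}\big(\widetilde Q(\mathbf c)+e^{-m}\big).\tag{8}$$

On $\Omega$ there are at most $2s\ell^8$ outer coordinates, and $\|w-\mu\|_\infty\le2\sqrt m$. As $s\le d$, the vector $[w]$ takes at most $(Cd\sqrt m/\nu)^{2s\ell^8}\le e^{Cs\ell^9}$ values there. By (8), the values with $\widetilde Q(\mathbf c)<e^{-m/2}$ have total probability at most $\ell^{-7}$.

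Remove these values from $\Omega$ to obtain $\Omega'$, and put $\mathbb P'=\mathbb P(\cdot\mid\Omega')$. Then $\mathbb P(\Omega')\ge1-C\ell^{-7}$, and (7) and (8) yield

$$\mathbb P'([w]=\mathbf c)\le e^{Cs\ell^{-7}}\widehat Q(\mathbf c)\qquad\text{for every }\mathbf c.\tag{9}$$

**Step 4: conditioning and coupling.** Let $\widehat Q_M$ be $\widehat Q$ conditioned on its set of outer coordinates being $M$. This is a product measure. By (7), its $j$-th factor, for $j\in M$, is within total variation distance $C\ell^{-7}$ of the discretization of $\mathrm{TN}_j$.

Let $K_M$ be the relative entropy, with respect to $\widehat Q_M$, of the law of $[w]$ under $\mathbb P'(\cdot\mid E_M)$. The chain rule and (9) give

$$\sum_M\mathbb P'(E_M)K_M\le Cs\ell^{-7}.$$

Marton's inequality ([15]; see [6, Chapter 8]) states that a law with relative entropy $K$ with respect to a product of $k$ factors can be coupled with that product so that, on average, at most $\sqrt{kK/2}$ coordinates differ.

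On $\Omega'\cap E_M$, apply this coupling. Then couple each factor maximally with the discretized $\mathrm{TN}_j$, and draw $Z_j$ from $\mathrm{TN}_j$ restricted to the resulting cell. On $E_M\setminus\Omega'$, draw $Z$ independently from $\bigotimes_{j\in M}\mathrm{TN}_j$. The vector $Z$ then has the required law given $E_M$.

Call $j\in\widehat M$ matched if $\Omega'$ occurs and $[w_j]=[Z_j]$. By Jensen's inequality, the expected number of unmatched indices on $\{\widehat M\in\mathcal M\}$ is at most

$$C\sqrt{s\ell\cdot s\ell^{-7}}+Cs\ell\cdot\ell^{-7}\le Cs\ell^{-3}.$$

On that event, (6) shows that the matched indices contribute at most $Cs\ell\nu^2+C\delta^2m$ to $\|z_{\widehat M}-Z\|^2$.

The variables $\zeta_j$ are uniformly sub-Gaussian, and $\mathbb P(|Z_j-\mu_j|>x\mid\widehat M)\le Ce^{\ell-x^2/2}$. So for a large constant $C'$, the terms with $(z_j-Z_j)^2>C'\ell$ have total expectation at most $e^{-\ell}$. Every other unmatched index contributes at most $C'\ell$. Therefore

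$$\mathbb E\big[\|z_{\widehat M}-Z\|^2\,\mathbf 1_{\widehat M\in\mathcal M}\big]\le Cs\ell^{-2}.\tag{10}$$

Centring given $\widehat M$ does not increase the left side. Thus (10) also holds for $z_{\widehat M}-\overline{\mathbb E}z_{\widehat M}-Z^\circ$.

**Step 5: the SIGLE normalization.** Fix $M\in\mathcal M$. Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give

$$2\|\overline\pi-\pi^*\|^2\le\mathrm{KL}(\overline{\mathbb P}\,\|\,\mathbb P)=-\log\mathbb P(E_M)\le7s\ell^2 .$$

Hence $\|\overline{\mathbb E}\zeta_M\|\le C\sqrt s\,\ell$. On $\Omega$ we also have $\|\zeta_M\|\le C\sqrt s\,\ell$. Lemma 1(c), applied with $y=Y$ and $y=\overline\pi$, shows that both refits exist and that

$$\|\sqrt V\widehat\theta-z_M\|+\|\sqrt V\,\overline\theta-\overline{\mathbb E}z_M\|\le C\delta\sqrt s\,\ell .$$

It also gives $\|\sigma'(\mathbf X_M\overline\theta)-v\|\le C\sqrt s\,\ell$. By Lemma 1(b), both $\overline G_N/V$ and $H_N(\overline\theta)/V$ are within $C\ell^{-4}$ of the identity. Consequently, on $\Omega\cap E_M$, both statistics are within $C\sqrt s\,\ell^{-3}$ of $z_M-\overline{\mathbb E}z_M$. Together with (10), this proves the theorem. ∎

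### B.3 Proof of Corollary 1

Part (a) is immediate. For (b), the number of outer coordinates under $\widehat Q$ is a sum of independent Bernoulli variables with mean $s(1+O(\ell^{-7}))$. Chernoff's bound and (9) show that $k=|\widehat M|$ satisfies $k/s\to1$ in probability whenever $s\to\infty$.

By Mills' ratio, the density of $\mathrm{TN}_j$ is at most $C\tau$. Also $\mathbb P(|Z_j-\mu_j|>x\mid\widehat M)\le\overline\Phi(x)/\overline\Phi(\tau)$. Hence, given $\widehat M$,

$$c\tau^{-2}\le\mathrm{Var}\,Z_j\le C\tau^2,\qquad\mathbb E|Z_j^\circ|^3\le C\tau^3 .$$

For fixed $u$, the Berry–Esseen theorem bounds the Kolmogorov distance between $u^\top Z^\circ$ and $\mathcal N(0,\sum_ju_j^2\mathrm{Var}Z_j)$ by $C\tau^6\sum_j|u_j|^3$. The average of this bound over $u$ is at most $C\tau^6/\sqrt k$, which tends to zero.

Under the law of $u$, the ratio $\sum_ju_j^2\mathrm{Var}Z_j/\gamma_{\widehat M}^2$ has mean one and variance at most $C\tau^8/k$. Finally, $\mathbb E_u(u^\top x)^2=\|x\|^2/k$, so Theorem 1 gives

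$$u^\top(T-Z^\circ)/\gamma_{\widehat M}=O_{\mathbb P}(\tau/\ell)=o_{\mathbb P}(1).$$

By Markov's inequality, this remainder is also negligible conditionally on $(\widehat M,u)$, in probability. ∎

### B.4 Proof of Theorem 2

Put $p=s/d=2\overline\Phi(\tau)$. Then $\tau^2\sim2\log(d/s)\to\infty$, $s\tau^2=o(N)$ and

$$\beta_N:=\tau^2\sqrt{s/N}\to\beta .$$

Given $Y$, the vector $z=\mathbf X^\top(2Y-\mathbf 1)/\sqrt N$ is standard Gaussian. Let $M_0=\{j:|z_j|\ge\tau\}$ and $S=\widehat S_{\widehat M}$. Vectors indexed by subsets of $\{1,\dots,d\}$ are extended by zero when necessary.

**Step 1: reduction to signs.** Take $m=\lceil10s\rceil$ and $n=\lceil10s\tau^2\rceil$. By (1), property $\mathcal R(m,n,\delta)$ holds w.h.p. for a deterministic sequence $\delta\to0$.

Use Lemma 2 with $t=1/\tau$. Mills' ratio gives $|M_0|/s\to1$ and $|J_0|/s\to e$ in probability. Moreover,

$$\mathbb E\varrho^2=2d\int_0^\infty x^2\varphi(\tau+x)\,dx\le Cs/\tau^2 .$$

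So the lemma applies w.h.p., with $r_0=o_{\mathbb P}(s)$, and

$$\|(w-z)_{\widehat M\cup M_0}\|=o_{\mathbb P}(\sqrt s/\tau).\tag{11}$$

Every $j\in\widehat M\triangle M_0$ satisfies $||z_j|-\tau|\le|w_j-z_j|$. For fixed $\varepsilon\in(0,1)$, the expected number of indices with $||z_j|-\tau|\le\varepsilon/\tau$ is at most $C\varepsilon s$. By (11), only $o_{\mathbb P}(s)$ other indices lie in $\widehat M\triangle M_0$. Thus

$$|\widehat M\triangle M_0|=o_{\mathbb P}(s).\tag{12}$$

The Cauchy–Schwarz inequality and (11) also provide a deterministic sequence $\varepsilon_N\to0$ such that, w.h.p.,

$$\big||\widehat M|-s\big|\le\varepsilon_Ns,\qquad\sum_{j\in\widehat M}(\tau-S_jz_j)_++\sum_{j\notin\widehat M}(|z_j|-\tau)_+\le\varepsilon_Ns/\tau.\tag{13}$$

The map $Y\mapsto\mathbf 1-Y$ preserves $E_M$ and reverses $S$ and $T$. Therefore $\overline\pi_i=1/2$, $\overline\theta=0$ and $\overline G_N=H_N(0)=V\Sigma_{MM}$. Since $w_{\widehat M}=b_{\widehat M}+\tau S$, we have $\|z_{\widehat M}-\tau S\|=O_{\mathbb P}(\sqrt s/\tau)$. Lemma 1(c) and (12) now give

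$$\|T-\tau S\|+\|z_{M_0}-\tau S\|=o_{\mathbb P}(\tau\sqrt s).\tag{14}$$

**Step 2: two conditional draws.** Given $(\mathbf X,Y)$, draw $Y'$ from $\overline{\mathbb P}$. Then $(\mathbf X,Y')$ has the same law as $(\mathbf X,Y)$, and $Y,Y'$ are i.i.d. given $(\mathbf X,\widehat M)$. Primes denote quantities computed from $Y'$. Define the overlap

$$R=S^\top S'/|\widehat M| .$$

Given $\widehat M=M$, the law of $(\mathbf X,Y,Y')$ is invariant under signed permutations of the columns in $M$, and $T$ is equivariant under them. Let $\Pi$ be an independent uniform signed permutation of these coordinates. We have $\mathbb E_\Pi(u^\top\Pi x)^2=\|x\|^2/|M|$. Thus (14) implies

$$(\widehat M,U,U')\overset d=\big(\widehat M,\ u^\top\Pi S+o_{\mathbb P}(1),\ u^\top\Pi S'+o_{\mathbb P}(1)\big).\tag{15}$$

**Step 3: the overlap vanishes when $\beta\le1$.** Fix $\varepsilon\in(0,1)$ and a set $M$ whose size $k$ satisfies $|k-s|\le\varepsilon_Ns$. All estimates in this step are uniform in such $k$.

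Draw two responses $Y,\widetilde Y$ independently of each other and of $\mathbf X$, without conditioning. Let $\mathcal A_M$ be the event that both select $M$, both satisfy (13), and their sign vectors have overlap larger than $\varepsilon$ in absolute value. We claim that

$$\binom dk^2\mathbb P(\mathcal A_M)\le e^{-cs}\quad\text{for some }c=c(\varepsilon)>0.\tag{16}$$

Given the responses, the pairs $(z_j,\widetilde z_j)$ are independent standard bivariate Gaussians with correlation

$$\rho=(2Y-\mathbf 1)^\top(2\widetilde Y-\mathbf 1)/N .$$

The variable $\rho$ is an average of $N$ independent uniform signs. Set $\rho_N=(s\tau^2/N)^{1/4}\to0$. Since $\log\binom dk\le Cs\tau^2=o(N\rho_N^2)$, Hoeffding's inequality shows that the event $|\rho|>\rho_N$ contributes at most $e^{-s}$ to the left side of (16).

For a constant $B\ge2$, put

$$\psi(x)=e^{-B\tau(\tau-x)_+},\qquad\chi(x)=e^{-B\tau(|x|-\tau)_+}.$$

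If $Y$ selects $M$ with signs $S$ and satisfies (13), then

$$\prod_{j\in M}\psi(S_jz_j)\prod_{j\notin M}\chi(z_j)\ge e^{-B\varepsilon_Ns}.\tag{17}$$

Let $(G_1,G_2)$ be standard bivariate Gaussian with correlation $r$, where $|r|\le\rho_N$. By log-concavity, and because $1/(1+r)\ge1-r$, its density at $(\tau+x,\tau+y)$ is at most

$$\frac{\varphi(\tau)^2e^{r\tau^2}}{\sqrt{1-r^2}}\exp\Big(-\frac{\tau(x+y)}{1+r}\Big).$$

For $0<a<B\tau$ we have $\int\psi(\tau+x)e^{-ax}dx=a^{-1}+(B\tau-a)^{-1}$. As $\varphi(\tau)/\tau\sim p/2$, it follows that

$$\mathbb E\psi(G_1)\psi(G_2)\le(p/2)^2\exp(r\tau^2+C/B+o(1)).\tag{18}$$

In particular, $\mathbb P(|G_1|\ge\tau,|G_2|\ge\tau)=o(p)$. Also $\mathbb E(1-\chi(G_1))\ge p-2\varphi(\tau)/((B+1)\tau)$. Hence

$$\mathbb E\chi(G_1)\chi(G_2)\le1-2p(1-1/B-o(1)).\tag{19}$$

Apply (17) to both responses, use (18) with $r=\rho S_j\widetilde S_j$ together with (19), and sum over the two sign vectors. With $R_k$ an average of $k$ independent uniform signs, independent of $\rho$, we obtain

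$$\mathbb P(\mathcal A_M,\ |\rho|\le\rho_N)\le p^{2k}e^{-2s+Cs/B+o(s)}\,\mathbb E\big[e^{\tau^2k\rho R_k}\mathbf 1_{|R_k|>\varepsilon}\big].$$

Now $\mathbb Ee^{a\rho}\le e^{a^2/(2N)}$, and Chernoff's bound gives $\mathbb P(R_k=r)\le e^{-k(r^2/2+r^4/12)}$. Since $\tau^4k/N\le1+o(1)$, the last expectation is at most $e^{-s\varepsilon^4/12+o(s)}$. Finally,

$$\binom dk\le(ed/k)^k=p^{-k}e^{s+o(s)}.$$

Choosing $B$ large in terms of $\varepsilon$ proves (16).

We now return to the conditional draws. Put $P_M=\mathbb P(E_M\mid\mathbf X)$. Summing over the models of the sizes just considered,

$$\mathbb P(|R|>\varepsilon)\le o(1)+\sum_M\mathbb E\frac{\mathbb P(\mathcal A_M\mid\mathbf X)}{P_M},$$

with the convention $0/0=0$. Each ratio is at most $P_M$. Separate the cases according to whether $P_M<s^{-2}\binom dk^{-1}$. By (16), the sum is at most

$$\sum_{k:\,|k-s|\le\varepsilon_Ns}(s^{-2}+s^2e^{-cs})\to0 .$$

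Thus $R\to0$ in probability.

**Step 4: proof of (i).** Given $\widehat M$, with $k=|\widehat M|$, draw an independent $\mathrm{Bin}(k,1/2)$ variable. Since $R\to0$, we can change $o_{\mathbb P}(k)$ entries of $S'$ to obtain a sign vector $S''$ whose number of agreements with $S$ equals this variable.

Given $\widehat M$, the vectors $\Pi S$ and $\Pi S''$ are then independent and uniform on $\{\pm1\}^k$. Moreover, $u^\top\Pi(S'-S'')=o_{\mathbb P}(1)$. Put $g_0=g-\mathbb E_\epsilon g(u^\top\epsilon)$. By (15),

$$\mathbb E\big(\overline{\mathbb E}g_0(U)\big)^2=\mathbb E[g_0(U)g_0(U')]\to0 .$$

This is the first assertion of (i). The second follows from Lindeberg's theorem and the continuity of $\Phi$.

**Step 5: the overlap persists when $\beta>1$.** Let

$$W=(\mathbf X^\top\mathbf X-(N-1)\mathrm{Id})/\sqrt{Ns}.$$

Decomposing the columns along $2Y-\mathbf 1$ and its orthogonal complement gives

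$$W_{M_0M_0}=W^0+z_{M_0}z_{M_0}^\top/\sqrt{Ns}.\tag{20}$$

Given $(Y,z)$, the matrix $\sqrt{Ns}\,W^0$ is a centred Wishart matrix of dimension $|M_0|$ with $N-1$ degrees of freedom. Since $|M_0|/s\to1$, $s\to\infty$ and $s/N\to0$, two classical results apply. The spectral distribution of $W^0$ tends to the semicircle law on $[-2,2]$ [2], and $\|W^0\|\le2+o_{\mathbb P}(1)$ [10, Theorem II.13]. By (14), the rank-one term in (20) has norm $\beta_N(1+o_{\mathbb P}(1))$.

We claim that there is $c>0$ such that, w.h.p.,

$$\lambda_{\max}(W_{M_0M_0})\ge2+c\beta_N,\qquad\|W_{M_0M_0}\|\le4\beta_N.\tag{21}$$

The second bound follows from (20), and so does the first when $\beta=\infty$. For finite $\beta>1$, choose $x>2$ such that $\beta(x-\sqrt{x^2-4})/2>1$. The orthogonal invariance of $W^0$ and the semicircle law give

$$\frac{z_{M_0}^\top(x\,\mathrm{Id}-W^0)^{-1}z_{M_0}}{\sqrt{Ns}}\to\beta\,\frac{x-\sqrt{x^2-4}}2>1$$

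in probability. So $x\,\mathrm{Id}-W_{M_0M_0}$ is w.h.p. not positive semidefinite, which proves (21).

Let $\mathbf e$ be the top unit eigenvector of $W_{M_0M_0}$, signed so that $\mathbf e^\top z_{M_0}>0$. Given $(Y,z)$, its component orthogonal to $z_{M_0}$ has a uniformly distributed direction. Represent this direction by projecting and normalizing a Gaussian vector. The largest $o(s)$ squared coordinates of that Gaussian vector sum to $o_{\mathbb P}(s)$. With (14), this shows that for every deterministic sequence $k_N=o(s)$,

$$\max_{|J|\le k_N}\|\mathbf e_J\|=o_{\mathbb P}(1).$$

Put $K=M_0\cap M_0'$. Both responses select the same model, so (12) gives $|M_0\setminus K|=o_{\mathbb P}(s)$. Therefore $\|\mathbf e-\mathbf e_K\|=o_{\mathbb P}(1)$. Using (21) for $Y$ and (20) for $Y'$, we obtain

$$2+c\beta_N-o_{\mathbb P}(\beta_N)\le\mathbf e_K^\top W_{KK}\mathbf e_K\le2+o_{\mathbb P}(1)+\frac{(\mathbf e_K^\top z_K')^2}{\sqrt{Ns}} .$$

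Since $\beta_N\sqrt{Ns}=s\tau^2$, equation (14) for $Y'$ gives $(\mathbf e^\top S')^2\ge cs/4$ w.h.p.

Let $\Gamma=\overline{\mathbb E}[SS^\top]$. The vector $\mathbf e$ is a function of $(\mathbf X,Y)$, so w.h.p.

$$\|\Gamma\|_F\ge\mathbf e^\top\Gamma\mathbf e=\mathbb E[(\mathbf e^\top S')^2\mid\mathbf X,Y]\ge cs/8 .$$

As $\mathbb E[R^2\mid\mathbf X,\widehat M]=\|\Gamma\|_F^2/|\widehat M|^2$, we conclude that

$$\liminf\mathbb ER^2>0.\tag{22}$$

**Step 6: proof of (ii).** The set $\mathcal D$ on which $\Pi S$ and $\Pi S'$ differ is a uniform subset of $\widehat M$ of size $|\widehat M|(1-R)/2$. Averaging over the signs in $\Pi$ and then applying Jensen's inequality gives

$$\mathbb E_\Pi e^{\mathrm iu^\top\Pi(S-S')}=\mathbb E_{\mathcal D}\prod_{j\in\mathcal D}\cos(2u_j)\ge e^{-(1-R)}-C\|u\|_\infty^2 .$$

The law of $R$ is symmetric. By (15) and (22),

$$\liminf\mathbb E\big|\overline{\mathbb E}e^{\mathrm iU}\big|^2\ge e^{-1}\liminf\mathbb E\cosh R>e^{-1}.\tag{23}$$

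Suppose that $a_N$ and $b_N$ as in (ii) exist. The conditional law of $U$ is symmetric, so $a_N/b_N\to0$ in probability and we may take $a_N=0$. By (15), the unconditional law of $U$ tends to $\mathcal N(0,1)$. Hence $b_NG$, with $G$ independent of $b_N$, has the same limit.

It follows that $\mathbb Ee^{-t^2b_N^2/2}\to e^{-t^2/2}$ for every $t$, and so $b_N\to1$ in probability. But then $\overline{\mathbb E}e^{\mathrm iU}\to e^{-1/2}$ in probability, which contradicts (23). ∎
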